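\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of the gap bounds for the Bregman inertial\\ iteratively regularized extragradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

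\begin{document}
\maketitle

\begin{abstract}
Chen, Hori and Fukuda proved non-asymptotic feasibility and optimality bounds for a Bregman inertial extragradient method for bilevel variational inequalities. We give a shorter and more elementary proof of their theorem, with the same constants and the same range of parameters. The inertial error is estimated by the completion of a square that already controls the extragradient error, so the analysis needs no conjugate duality. The resulting inequality telescopes once each Bregman distance is replaced by its slack below the Bregman diameter. Both gap bounds are then read off from a single sum.
\end{abstract}

\section{Introduction}

Given monotone operators $F$ and $H$ and a closed convex set $X\subseteq\R^n$, the bilevel variational inequality problem is to
\begin{equation}\label{eq:prob}
\text{find } x\in Q \text{ with } \inner{H(x)}{z-x}\ge0 \text{ for every } z\in Q,
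\tag{VIP($H$,$Q$)}
\end{equation}
where the constraint set is determined by the lower-level problem:
\begin{equation}\label{eq:Q}
Q\coloneqq\{x\in X\mid \inner{F(x)}{y-x}\ge0 \text{ for every } y\in X\}.
\tag{VIP($F$,$X$)}
\end{equation}
A typical instance is the choice of one among several Nash equilibria of a game.

Since $Q$ is known only implicitly, \citet{SY25} run the extragradient method of \citet{Kor76} on $X$ with the operators $F+\eta_kH$, and bound the dual gap at both levels. \citet{ACF25} add inertia in the sense of \citet{AA01}. \citet{CHF26} carry this scheme over to the geometry of a distance-generating function $\omega$, by extrapolating the gradients $\nabla\omega(x_k)$. Their main theorem, restated as Theorem~\ref{thm:main} below, is the subject of this paper. More recent work on the same problem, such as \citet{BCCH26} and \citet{DSSS26}, analyzes different algorithms.

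The only proof of the theorem known to us is the original one, which has three stages. The first is an extragradient inequality centered at the extrapolated point $w_k$. The second is an inertial lemma that removes $w_k$. It is proved by passing to the conjugate $\omega^*$ through Fenchel's equality and invoking the duality between strong convexity and smoothness. The third consists of two summations by parts, one for each gap, in which the changes of the parameters create remainder terms. For the details of this last stage, \citet{CHF26} refer to \citet[Propositions~3.3 and~3.5]{ACF25}.

\medskip
\noindent\textbf{Main contributions.}
We keep the classical extragradient argument and replace the other two stages.
\begin{itemize}
\item \textbf{No conjugate duality.} We work from the outset with the function
$h_k=(1+\alpha_k)D_\omega(\cdot,x_k)-\alpha_kD_\omega(\cdot,x_{k-1})$,
which generates the same iterates as $D_\omega(\cdot,w_k)$. The price of inertia is then only that $h_k$ may be negative. Completing two squares bounds it from below, and gives exactly the error term of the theorem.
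\item \textbf{No summation by parts.} We write the one-step inequality in terms of the slack $\Omega_X^2-D_\omega(x,x_k)$, where $\Omega_X^2$ is the Bregman diameter of $X$. In this variable every permitted change of the parameters has the favorable sign. There are no remainders to estimate, and one telescoping sum serves for both gaps.
\end{itemize}

Several ingredients are borrowed. The way we combine the optimality conditions of the proximal steps is that of \citet{Nem04}. The fact that an affine combination of Bregman distances is a Bregman distance up to a constant appears in \citet[Proposition~2.1(c) of the arXiv version]{TU23}. For convex combinations it is used in the mirror-prox analyses of \citet{AM22} and \citet[Lemma~4.3]{DSSS26}. Our telescoping quantity is a shifted and weighted form of the expression $\norm{x_k-x}^2-\alpha_k\norm{x_{k-1}-x}^2$ of \citet{AA01}. The short argument for the lower bounds is due to \citet{SY25}, and we include it unchanged in substance.

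\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:pre} fixes the notation and proves the two elementary inequalities that we use. Section~\ref{sec:alg} recalls the method. The theorem is stated and proved in Section~\ref{sec:conv}, and Section~\ref{sec:concl} contains closing comments.

\section{Notation and preliminaries}\label{sec:pre}

We equip $\R^n$ with the Euclidean inner product and norm. The \emph{dual gap function} of an operator $T$ on a set $C$ is
\[
\Gap(z,T,C)\coloneqq\sup_{x\in C}\,\inner{T(x)}{z-x}.
\]
For $\sigma>0$ and $\mathcal M\ge1$, the set $Q$ is called \emph{$\sigma$-weakly sharp of order $\mathcal M$} if
$\inner{F(x)}{y-x}\ge\sigma\dist(y,Q)^{\mathcal M}$ whenever $x\in Q$ and $y\in X$.

\begin{assumption}\label{as:omega}
The function $\omega\colon\R^n\to\R\cup\{+\infty\}$ is of Legendre type and is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

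In particular, $\omega$ is differentiable on $U\coloneqq\interior(\dom\omega)$. For $u\in\dom\omega$ and $v\in U$, its \emph{Bregman distance} satisfies
\begin{equation}\label{eq:sc}
D_\omega(u,v)\coloneqq\omega(u)-\omega(v)-\inner{\nabla\omega(v)}{u-v}\ \ge\ \frac\mu2\norm{u-v}^2.
\end{equation}
If $f$ is the sum of $\omega$ and an affine function, the definition of $D_\omega$ can be rewritten as
\begin{equation}\label{eq:expand}
f(u)=f(v)+\inner{\nabla f(v)}{u-v}+D_\omega(u,v).
\end{equation}
Both parts of the next lemma are standard; for the second, see \citet[Lemma~3.2]{CT93}.

\begin{lemma}\label{lem:basic}
Let $u\in\dom\omega$ and $v\in U$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $\xi\in\R^n$,
\begin{equation}\label{eq:square}
D_\omega(u,v)+\inner{\xi}{u-v}\ge-\frac{\norm{\xi}^2}{2\mu}.
\end{equation}
\item Let $f$ be the sum of $\omega$ and an affine function. If $v$ minimizes $f$ over a convex set containing $u$, then
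\begin{equation}\label{eq:min}
f(u)\ge f(v)+D_\omega(u,v).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:sc} and $\norm{\mu(u-v)+\xi}^2\ge0$. In (b), minimality gives $\inner{\nabla f(v)}{u-v}\ge0$, which we insert in \eqref{eq:expand}.
\end{proof}

The constants in the theorem are
\begin{gather*}
D_X\coloneqq\sup_{u,v\in X}\norm{u-v},\qquad
\Omega_X^2\coloneqq\sup_{u\in X,\ v\in X\cap U}D_\omega(u,v),\\
C_H\coloneqq\sup_{x\in X}\norm{H(x)},\qquad
B_H\coloneqq\sup_{x\in Q}\norm{H(x)}.
\end{gather*}
A bound involving $\Omega_X^2$ says nothing when this constant is infinite, so in proving such bounds we take it to be finite. Then $D_X$ is finite too, by \eqref{eq:sc}.

\section{The algorithm}\label{sec:alg}

The problem data are those of \citet{CHF26}, and Algorithm~\ref{alg:main} is their method. We abbreviate $G_k\coloneqq F+\eta_kH$.

\begin{assumption}\label{as:data}
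The sets and operators have the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $X$ and $\Omega$ are nonempty, closed and convex, and $X\subseteq\Omega\subseteq\dom\omega$.
\item On $\Omega$, the operators $F$ and $H$ are monotone and have Lipschitz constants $L_F>0$ and $L_H>0$.
\item $Q\ne\emptyset$, and $C_H$ and $B_H$ are finite.
\end{enumerate}
\end{assumption}

\begin{algorithm}[ht]
\caption{IneIREG-Bregman \citep{CHF26}}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_{-1}=x_0\in X\cap U$.
\For{$k=0,1,\dots$}
\State Pick $\alpha_k\ge0$ and let $w_k\in U$ be the solution of
\begin{equation}\label{eq:w}
\nabla\omega(w_k)=(1+\alpha_k)\nabla\omega(x_k)-\alpha_k\nabla\omega(x_{k-1}).
\end{equation}
\State Pick $\lambda_k>0$ and $\eta_k>0$, and solve in turn
\begin{equation}\label{eq:steps}
\begin{aligned}
w_k'&=\argmin_{u\in\Omega}\ D_\omega(u,w_k),\\
y_k&=\argmin_{u\in X}\ \{D_\omega(u,w_k)+\lambda_k\inner{G_k(w_k')}{u}\},\\
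x_{k+1}&=\argmin_{u\in X}\ \{D_\omega(u,w_k)+\lambda_k\inner{G_k(y_k)}{u}\}.
\end{aligned}
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

All these points exist and belong to $U$, by two classical facts that play no further role. First, the gradient of a strongly convex Legendre function is a bijection from $U$ onto $\R^n$ \citep[Theorem~26.5]{Roc70}. Hence $w_k$ exists, and each objective in \eqref{eq:steps} equals $D_\omega(\cdot,v)$ plus a constant, for some $v\in U$. Second, over a closed convex set that meets $U$, the function $D_\omega(\cdot,v)$ has a unique minimizer, and this minimizer lies in $U$ \citep[Theorem~3.12]{BB97}.

\section{Convergence analysis}\label{sec:conv}

We prove the gap bounds in Section~\ref{sec:general} and record the resulting rates in Section~\ref{sec:rates}. Throughout, the sequences come from Algorithm~\ref{alg:main}, Assumptions~\ref{as:omega} and~\ref{as:data} are in force, and the parameters obey the following rules.

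\begin{assumption}\label{as:par}
The parameters satisfy:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $(\eta_k)$ is nonincreasing;
\item $\alpha_0\in[0,1]$, and $(\alpha_k/\eta_k)$ is nonincreasing;
\item $0<\underline\lambda\le\lambda_k\le\overline\lambda\le\mu/(L_F+\eta_0L_H)$ for all $k\ge0$.
\end{enumerate}
\end{assumption}

The inertial errors and the ergodic means are
\[
\delta_k\coloneqq\frac{\alpha_k(1+\alpha_k)}{2\mu}\norm{\nabla\omega(x_k)-\nabla\omega(x_{k-1})}^2,
\qquad
\overline y_k\coloneqq\frac1{\Lambda_k}\sum_{j=0}^{k-1}\lambda_jy_j,
\]
where $\Lambda_k\coloneqq\sum_{j=0}^{k-1}\lambda_j\ge k\underline\lambda$. \citet{CHF26} also assume that $\sum_k\delta_k/\eta_k$ converges, but this matters only in Section~\ref{sec:rates}.

\subsection{General gap bounds}\label{sec:general}

We begin with the estimate for one iteration.

\begin{proposition}\label{prop:step}
For $j\ge0$, let $h_j\coloneqq(1+\alpha_j)D_\omega(\cdot,x_j)-\alpha_jD_\omega(\cdot,x_{j-1})$. Then, for every $x\in X$,
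\begin{equation}\label{eq:step}
\lambda_j\inner{G_j(x)}{y_j-x}\le h_j(x)-D_\omega(x,x_{j+1})+\delta_j.
\end{equation}
\end{proposition}

\begin{proof}
Omit the index $j$ from $h_j$, $\alpha_j$, $w_j'$ and $y_j$, and put
\[
g'\coloneqq\lambda_jG_j(w'),\qquad g\coloneqq\lambda_jG_j(y),\qquad d\coloneqq\nabla\omega(x_j)-\nabla\omega(x_{j-1}).
\]
By \eqref{eq:w}, both $h$ and $D_\omega(\cdot,w_j)$ equal $\omega-\inner{\nabla\omega(w_j)}{\cdot}$ up to a constant. Thus $w'$ minimizes $h$ over $\Omega$, while $y$ and $x_{j+1}$ minimize $h+\inner{g'}{\cdot}$ and $h+\inner{g}{\cdot}$ over $X$, respectively. Assumption~\ref{as:par}(a) and (c) give $\norm{g-g'}\le\mu\norm{y-w'}$. Therefore
\begin{align*}
&h(x)+\inner{g}{x-y}-D_\omega(x,x_{j+1})\\
&\qquad\ge h(x_{j+1})+\inner{g}{x_{j+1}-y}
&&\text{by \eqref{eq:min} with $v=x_{j+1}$}\\
&\qquad\ge h(y)+D_\omega(x_{j+1},y)+\inner{g-g'}{x_{j+1}-y}
&&\text{by \eqref{eq:min} with $v=y$}\\
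&\qquad\ge h(y)-\tfrac\mu2\norm{y-w'}^2
&&\text{by \eqref{eq:square} with $\xi=g-g'$}\\
&\qquad\ge h(w')
&&\text{by \eqref{eq:min} with $v=w'$, and \eqref{eq:sc}.}
\end{align*}
Now expand $h$ at $x_j$ by \eqref{eq:expand}. We have $\nabla h(x_j)=-\alpha d$ and $h(x_j)=-\alpha D_\omega(x_j,x_{j-1})$, and the definition of $D_\omega$ gives $D_\omega(x_j,x_{j-1})+D_\omega(x_{j-1},x_j)=\inner{d}{x_j-x_{j-1}}$. Hence
\[
h(w')=\bigl[D_\omega(w',x_j)-\inner{\alpha d}{w'-x_j}\bigr]
+\alpha\bigl[D_\omega(x_{j-1},x_j)+\inner{d}{x_{j-1}-x_j}\bigr].
\]
Applying \eqref{eq:square} to each bracket yields $h(w')\ge-(\alpha^2+\alpha)\norm{d}^2/(2\mu)=-\delta_j$. This proves \eqref{eq:step}, because $\lambda_j\inner{G_j(x)}{y-x}\le\inner{g}{y-x}$ by monotonicity.
\end{proof}

\begin{theorem}[\citealp{CHF26}]\label{thm:main}
Under Assumptions~\ref{as:omega}--\ref{as:par}, the ergodic means of Algorithm~\ref{alg:main} obey the following bounds for every $k\ge1$.
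\begin{description}
\item[\textup{(a) Feasibility:}]
\[
0\le\Gap(\overline y_k,F,X)\le\varepsilon_k\coloneqq
\frac1{k\underline\lambda}\Biggl(\Omega_X^2+\sum_{j=0}^{k-1}\delta_j+\overline\lambda C_HD_X\sum_{j=0}^{k-1}\eta_j\Biggr).
\]
\item[\textup{(b) Optimality:}]
\[
-B_H\dist(\overline y_k,Q)\le\Gap(\overline y_k,H,Q)\le
\frac1{k\underline\lambda}\Biggl(\frac{\Omega_X^2}{\eta_k}+\sum_{j=0}^{k-1}\frac{\delta_j}{\eta_j}\Biggr).
\]
When $Q$ is $\sigma$-weakly sharp of order $\mathcal M\ge1$, one also has
\[
\Gap(\overline y_k,H,Q)\ge-B_H(\varepsilon_k/\sigma)^{1/\mathcal M}.
\]
\end{description}
\end{theorem}

\begin{proof}
Let $(\theta_j)$ be either of the sequences $\theta_j\equiv1$ and $\theta_j=1/\eta_j$. In both cases $(\theta_j)$ is nondecreasing and $(\theta_j\alpha_j)$ is nonincreasing; for the first, write $\alpha_j=\eta_j\cdot(\alpha_j/\eta_j)$. Fix $x\in X$ and set
\[
\psi_j\coloneqq\Omega_X^2-D_\omega(x,x_j)\in[0,\Omega_X^2],
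\qquad
E_j\coloneqq\theta_j\psi_j-\theta_j\alpha_j\psi_{j-1}.
\]
Since the slacks $\psi_j$ are nonnegative,
\[
\theta_j\bigl(h_j(x)-D_\omega(x,x_{j+1})\bigr)
=\theta_j\psi_{j+1}-\theta_j\alpha_j\psi_j-E_j
\le E_{j+1}-E_j.
\]
Moreover, $E_0=\theta_0(1-\alpha_0)\psi_0\ge0$ and $E_k\le\theta_k\Omega_X^2$. So the sum of the inequalities \eqref{eq:step} with weights $\theta_j$ gives
\begin{equation}\label{eq:sum}
\sum_{j=0}^{k-1}\theta_j\lambda_j\inner{F(x)+\eta_jH(x)}{y_j-x}
\le\theta_k\Omega_X^2+\sum_{j=0}^{k-1}\theta_j\delta_j .
\end{equation}

\textbf{(a) Feasibility:} Take $\theta_j\equiv1$. As $\inner{H(x)}{y_j-x}\ge-C_HD_X$, inequality \eqref{eq:sum} yields
$\Lambda_k\inner{F(x)}{\overline y_k-x}\le k\underline\lambda\,\varepsilon_k\le\Lambda_k\varepsilon_k$
for every $x\in X$, which is the upper bound. The choice $x=\overline y_k\in X$ in the definition of the gap shows that it is nonnegative.

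\textbf{(b) Optimality:} Take $\theta_j=1/\eta_j$ and $x\in Q$. Then $\inner{F(x)}{y_j-x}\ge0$, so the left side of \eqref{eq:sum} is at least $\Lambda_k\inner{H(x)}{\overline y_k-x}$. Division by $\Lambda_k\ge k\underline\lambda$ gives the upper bound.

For each $x\in Q$ we have $\Gap(\overline y_k,H,Q)\ge-B_H\norm{\overline y_k-x}$ by the Cauchy--Schwarz inequality, and the supremum over $x$ is the first lower bound. Under weak sharpness, any $x\in Q$ satisfies
$\sigma\dist(\overline y_k,Q)^{\mathcal M}\le\inner{F(x)}{\overline y_k-x}\le\varepsilon_k$
by (a), and the second lower bound follows from the first.
\end{proof}

\begin{remark}
The shift by $\Omega_X^2$ costs nothing because the coefficients $1+\alpha_j$, $-\alpha_j$ and $-1$ of the three distances in \eqref{eq:step} add up to zero. Without the shift, the increments of $\theta_j$ and $\theta_j\alpha_j$ enter with the unfavorable sign. They are the remainder terms that have to be bounded and summed in \citet[Propositions~3.3 and~3.5]{ACF25}.
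\end{remark}

\subsection{Rates for diminishing and constant regularization}\label{sec:rates}

The convergence rates of \citet{CHF26} follow by substitution, as in their paper. Constant regularization is the case $b=0$ below.

\begin{corollary}
In addition to Assumptions~\ref{as:omega}--\ref{as:par}, let $\eta_k=\eta_0(k+1)^{-b}$ with $0\le b<1$, and let $s\coloneqq\sum_{j\ge0}\delta_j/\eta_j$ be finite. Then, for every $k\ge1$,
\[
\Gap(\overline y_k,F,X)\le\frac{\Omega_X^2+\eta_0s}{\underline\lambda k}
+\frac{\eta_0\overline\lambda C_HD_X}{(1-b)\underline\lambda k^b},
\qquad
\Gap(\overline y_k,H,Q)\le\frac{2^b\Omega_X^2}{\underline\lambda\eta_0k^{1-b}}+\frac{s}{\underline\lambda k}.
\]
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main}, use $\sum_j\delta_j\le\eta_0s$, $\eta_k\ge\eta_0(2k)^{-b}$ and
$\sum_{j<k}\eta_j\le\eta_0\int_0^kt^{-b}\,dt=\eta_0k^{1-b}/(1-b)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

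The gap bounds for IneIREG-Bregman rest on the optimality conditions of its three subproblems, the completion of squares, and one telescoping sum. The argument applies strong convexity only to pairs of points of $\Omega$, and never at $w_k$. Consequently, as long as the iterates exist and lie in $U$, the inequality in \eqref{eq:sc} is needed only on $\Omega$. Like the original theorem, the result is informative only for a finite Bregman diameter. This excludes the entropy on the whole simplex, a case that we have not addressed.

\end{document}
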